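# On Redundancy and Optimal Spreading in Distributed Storage of Large Files

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Soljanin conjectured that the spreading parameter which maximizes the service rate of a quasi-symmetric storage allocation grows with the redundancy level $m$. We prove this for probabilistic access and scaled exponential service: passing from $m$ to $m+1$ never lowers the optimum, unless the old optimum no longer fits on the $N$ nodes. For access to $r$ random nodes, we prove monotonicity whenever $N\ge(m+1)r$, under scaled service and under shifted exponential service with $\Delta\mu\ge3$. Two examples limit further improvement. With $N=(m+1)r-1$ and suitable large $r$ and $m$, the optimum falls by $\Omega(r/\ln r)$, although the feasible range shrinks by one. Under shifted service with a suitable small shift, it falls by an arbitrarily large factor even when nodes are plentiful.

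## I. INTRODUCTION

A distributed storage system (DSS) with a fixed storage budget can keep a few full copies of a file, or spread small coded pieces over many nodes. Small pieces download faster, but a user has to reach more nodes to decode. This paper studies how the best compromise moves when the budget grows.

Allocations were first optimized for the probability of recovery, by Leong, Dimakis and Ho [1] and by Sardari et al. [2]. Noori, Soljanin and Ardakani [3] considered the service rate. They showed that replication is the best quasi-symmetric allocation when download times are exponential and independent of the data size. Peng and Soljanin [4] showed that this fails for large files. That paper and its journal version [5] give sufficient conditions for replication to be optimal or suboptimal.

From numerical evidence, [4, Conjecture 3] proposes that the optimal spreading increases with the redundancy level under both access models. We know of no earlier proof in any of the models. The bounds in [4], [5] compare an allocation with replication, so they do not order two coded allocations.

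We compare consecutive spreading parameters, as [1] does for the recovery probability. The difference of their service rates has an expansion with a single negative coefficient. Our main step shows that, once this coefficient is normalized, all the others are nondecreasing in the redundancy level. A summation argument of Quah and Strulovici [6] then orders the optima, without any assumption that the rate is unimodal.

Sec. II gives the model and previews the results. Sec. III proves the monotonicity theorems, and Sec. IV constructs the examples.

## II. SYSTEM MODEL

### A. Storage Model

We use the model of [4]. An MDS code expands a file by an integer factor $m\ge1$. The allocation with spreading parameter $\alpha\in\mathbb N$ places coded data of size $1/\alpha$ of the file on each of $\alpha m\le N$ nodes. Any $\alpha$ of them suffice for recovery.

### B. Data Access and Delivery Models

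*Fixed-size Access:* A request reaches a uniformly random set of $r$ nodes. We also require $\alpha\le r$.

*Probabilistic Access:* Each node is reached independently with probability $q=1-p>0$.

The number $\varphi$ of reached nodes that hold data is hypergeometric in the first model and binomial in the second.

### C. Service Models

*Scaled Exponential Service:* A node needs an exponential time of rate $\alpha\mu$.

*Shifted Exponential Service:* A node needs time $\Delta/\alpha$ plus an exponential time of rate $\mu$. We write $D=\Delta\mu$.

The times are independent, and service ends when $\alpha$ nodes finish. Let $H_n$ be the $n$-th harmonic number and $h(s)=\sum_{l=0}^{\alpha-1}1/(s+l)$. In units of $\mu$, the service rate given $\varphi\ge\alpha$ is
$$
g_\alpha(\varphi)=\frac{\alpha}{h(\varphi-\alpha+1)}\ \ \text{(scaled)},\qquad
g_\alpha(\varphi)=\frac1{D/\alpha+h(\varphi-\alpha+1)}\ \ \text{(shifted)}.
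$$
For $\varphi<\alpha$ we set $g_\alpha(\varphi)=0$. The DSS service rate is $\mu R_m(\alpha)$, where $R_m(\alpha)=\mathbb E\,g_\alpha(\varphi)$. Let $\alpha^*(m)$ be its largest maximizer among the feasible $\alpha$. Throughout, $M=m+1\le N$.

### D. Preview of the Results and Future Work

The conjectured inequality $\alpha^*(m+1)\ge\alpha^*(m)$ requires
$$
(m+1)\,\alpha^*(m)\le N. \tag{1}
$$
Theorem 1 proves the inequality for fixed-size access with $N\ge(m+1)r$, under scaled service or shifted service with $D\ge3$. Theorem 2 shows that (1) suffices for probabilistic access, under scaled service or under shifted service with $D\ge3$ and $(m+1)q\le1$. Theorem 3 shows that the bound on $N$ in Theorem 1 cannot be lowered. Theorem 4 shows that (1) does not suffice for shifted service in general.

We leave two questions open. The first is fixed-size access with scaled service when (1) holds but $N<(m+1)r$. The second is whether each restriction on shifted service is needed separately, since Theorem 4 violates both at once.

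## III. SYSTEM PERFORMANCE ANALYSIS

In this section, service is either scaled, or shifted with $D\ge3$.

### A. Consecutive Spreading Parameters

Fix $\alpha\ge1$ and $j\ge\alpha$. For $0\le y\le j$, define
$$
w_m(y)=\frac{\binom{\alpha m}{j-y}\binom my}{\binom{\alpha m}{\alpha}},\qquad
a_j(m)=\sum_y w_m(y)\,[g_{\alpha+1}(j)-g_\alpha(j-y)].
$$
Note that $a_\alpha(m)=-g_\alpha(\alpha)$ for every $m$. For the two access models, respectively, let
$$
\pi_m(j)=\binom{N-(\alpha+1)m}{r-j}\Big/\binom Nr,\qquad \pi_m(j)=q^jp^{(\alpha+1)m-j}\quad(p>0).
$$

**Claim 1.** *We have*
$$
R_m(\alpha+1)-R_m(\alpha)=\binom{\alpha m}{\alpha}\sum_{j\ge\alpha}a_j(m)\,\pi_m(j). \tag{2}
$$

*Proof.* Place the $\alpha m$ nodes of the first allocation among the $(\alpha+1)m$ nodes of the second. A given $j$-subset of the latter is the reached subset with probability $\pi_m(j)$. Exactly $\binom{\alpha m}{j-y}\binom my$ such subsets contain $y$ of the $m$ extra nodes. ∎

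Now let $j=\alpha+i$ with $i\ge1$, and put $\kappa=(\alpha-1)/(2\alpha+2)$. Call a random variable $Y\in\{0,\dots,j\}$ *admissible* if

- (A) $\mathbb EY=j/(\alpha+1)$;
- (B) $P(Y=y+1)\le\kappa P(Y=y)$ for all $y\ge i+1$;
- (C) $P(Y=0)\ge\dfrac{(\alpha+2-i)(\alpha+1-i)}{(2\alpha+2)(2\alpha+1)}$ when $i\le\alpha$.

**Claim 2.** *Each of $w_M$ and $w_M-w_m$ is a nonnegative multiple of an admissible law, or is identically zero.*

*Proof.* When $w_n$ is nonzero, it is proportional to a hypergeometric law with mean $j/(\alpha+1)$. This gives (A) for both measures.

1) *Nonnegativity.* For $y\le i$, both $\binom my$ and $\binom{\alpha m}{j-y}/\binom{\alpha m}{\alpha}$ are nondecreasing in $m$. For $y>m$ we have $w_m(y)=0$. In the remaining case $i+1\le y\le m$, put $X=j-y\le\alpha-1$. Then
$$
\frac{w_M(y)}{w_m(y)}=\prod_{l=0}^{y-1}\frac{M-l}{m-l}\prod_{l=X}^{\alpha-1}\frac{\alpha m-l}{\alpha M-l}
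\ge\frac Mm\Big(\frac m{m-1}\Big)^{y-1}\Big(\frac{m-1}m\Big)^{y-i}\ge\frac Mm. \tag{3}
$$

2) *Property (B).* If $y>m$ or $y=j$, both measures vanish at $y+1$. Otherwise $2\le y\le m$ and $1\le X\le\alpha-1$. Put $b=(X-1)/\alpha\in[0,1)$. For $n\in\{m,M\}$,
$$
t_n:=\frac{w_n(y+1)}{w_n(y)}=\frac{X}{\alpha(y+1)}\cdot\frac{n-y}{n-b}.
$$
Since $\frac{n(n-y)}{n-b}=n+b-y-\frac{b(y-b)}{n-b}$ and $m\ge y$,
$$
Mt_M-mt_m=\frac X{\alpha(y+1)}\Big[1+\frac{b(y-b)}{(m-b)(M-b)}\Big]
\le\frac{X}{\alpha(y+1)-X+1}\le\kappa .
$$
Also $t_M\le X/(\alpha(y+1))\le\kappa$, which is (B) for $w_M$. With (3), we obtain
$$
w_M(y)(\kappa-t_M)\ge\tfrac Mm\,w_m(y)(\kappa-t_M)\ge w_m(y)(\kappa-t_m).
$$
This is (B) for $w_M-w_m$.

3) *Property (C).* The fraction of the mass of a nonzero $w_n$ at $y=0$ is
$$
\prod_{l<j}\frac{(\alpha n-l)_+}{(\alpha+1)n-l}.
$$
It is nondecreasing in $n$, and at $n=2$ it equals the bound in (C). So $w_M$ satisfies (C). Subtracting $w_m$, whose fraction is no larger, preserves (C). ∎

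**Claim 3.** *If $Y$ is admissible, then $\mathbb E\,g_\alpha(j-Y)\le g_{\alpha+1}(j)$.*

*Proof.* Put $S=i+1-Y$ and $G(s)=g_\alpha(s+\alpha-1)$, so that the left side is $\mathbb E\,G(S)$. By (A), $\mathbb ES=i-\theta$, where $\theta=(i-1)/(\alpha+1)$.

Let $T_s=h(s)$ for scaled service and $T_s=D/\alpha+h(s)$ for shifted service. The function $G$ vanishes for $s\le0$ and is proportional to $1/T_s$ for $s\ge1$. On $s\ge1$ it is increasing and concave, being a harmonic mean of $s,\dots,s+\alpha-1$ or an increasing concave function of that mean.

Let $\ell$ be the line that agrees with $G$ at two consecutive positive integers, and let $\ell'$ be its slope. Concavity and the harmonic–arithmetic mean inequality give
$$
\frac{\ell(1)}{\ell'}\ge\frac{G(1)}{G(2)-G(1)}=\frac{(\alpha+1)T_2}{\alpha}\ge\frac{2(\alpha+1)}{\alpha+3}=\frac1{1-\kappa}.
$$
Property (B) gives $\mathbb E[-S;S\le0]\le\kappa\,\mathbb E[1-S;S\le0]$, that is,
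$$
(1-\kappa)\,\mathbb E[1-S;S\le0]\le P(S\le0). \tag{4}
$$
Hence $\mathbb E[\ell(S);S\le0]\ge0$. Since $\ell\ge G$ on the positive integers,
$$
\mathbb E\,G(S)\le\ell(i-\theta)-P(Y=0)\,[\ell(i+1)-G(i+1)]. \tag{5}
$$
In particular, the line through $i$ and $i+1$ gives $\mathbb E\,G(S)\le G(i)$.

1) *Scaled service.* Here $G(i)$ is the harmonic mean of $i,\dots,j-1$. It is less than $g_{\alpha+1}(j)$, the harmonic mean of $i,\dots,j$.

2) *Shifted service.* Write $T=T_i$ and $\eta=\frac1j-\frac D{\alpha(\alpha+1)}$, so that $g_{\alpha+1}(j)=1/(T+\eta)$. If $\eta\le0$, we are done. Assume $\eta>0$, which forces $\alpha\ge4$.

*Case $i=1$.* The sequence $H_{\alpha+1}+3/\alpha$ increases for $\alpha\ge4$ and exceeds $3$ at $\alpha=4$. So $T_2\ge2$. As $S\le2$ and $\mathbb ES=1$, we have $\mathbb E[1-S;S\le0]=P(Y=0)$, which is at least $2/9$ by (C). By (4),
$$
1-\frac{\mathbb E\,G(S)}{G(1)}\ge P(Y=0)\Big[1-\kappa-\frac{\alpha}{(\alpha+1)T_2}\Big]\ge\frac1{3(\alpha+1)}\ge\frac\eta{T+\eta}.
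$$
The last step uses $\eta\le(1-3/\alpha)/(\alpha+1)$ and $T+\eta\ge H_{\alpha+1}\ge3-3/\alpha$. This proves the case.

*Case $i\ge2$.* Take the line through $i-1$ and $i$, and put
$$
\delta=T_{i-1}-T=\frac\alpha{(i-1)(j-1)},\qquad \delta'=T-T_{i+1}=\frac\alpha{ij}.
$$
Let $F=\eta\delta(1-\theta)-T(\theta\delta-\eta)$ and $B=T(i+j-1)/\alpha-2$. Then
$$
\ell(i-\theta)-\frac1{T+\eta}=\frac{F}{T(T+\delta)(T+\eta)},\qquad
\ell(i+1)-G(i+1)=\frac{\delta\delta'B}{T(T+\delta)(T-\delta')}.
$$
Thus $B\ge0$, and by (5) it suffices to prove $F\le P(Y=0)\,\delta\delta'B$.

Put $\zeta=(i-1)/\alpha$ and $\psi=\zeta(1+\zeta)=1/(\alpha\delta)$. We have $\eta(1-\theta)\le1/(\alpha+1)$, $(\alpha+1)\delta'\ge1/(2\psi)$, and
$$
\alpha(\alpha+1)(\theta\delta-\eta)=D-\frac{\alpha(i-1)}{j(j-1)}\ge\frac{11}4 .
$$
After multiplying by $(\alpha+1)/\delta$, it is therefore enough to show
$$
\frac{11}4T\psi+\frac{P(Y=0)\,B}{2\psi}\ge1. \tag{6}
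$$
The trapezoid rule gives $h(i)\ge\ln(1+1/\zeta)-1/(2\alpha\psi)$, also for real $i>1$. If $\zeta\ge1/6$, then $T\ge\ln(1+1/\zeta)$. The first term of (6) is then at least $\frac{11}4\cdot\frac7{36}\ln7>1$.

If $\zeta<1/6$, then $\alpha\ge7$, and (C) gives $P(Y=0)\ge\frac5{12}\cdot\frac7{18}>0.162$. Both $h(s)$ and $(2s+\alpha-1)h(s)$ are nonincreasing in $s$. For the latter, pair the terms $l$ and $\alpha-1-l$. Comparing with $s=1+\alpha/6$ gives $T\ge\ln7>1.945$ and
$$
B+2\ge\frac3\alpha\Big(1+\frac1\alpha\Big)+\Big(\ln7-\frac{18}{7\alpha}\Big)\Big(\frac43+\frac1\alpha\Big)\ge\frac43\ln7>2.594 .
$$
By the arithmetic–geometric mean inequality, the left side of (6) is at least $2\sqrt{\frac{11}8\cdot1.945\cdot0.162\cdot0.594}>1$. ∎

Claims 2 and 3 give the coefficient inequalities
$$
a_j(M)\ge\max\{0,\,a_j(m)\}\qquad\text{for all } j>\alpha. \tag{7}
$$

**Claim 4.** *Let $\beta\le N/M$ maximize $R_m$ on $\{1,\dots,\beta\}$. Suppose that for each $\alpha<\beta$ there is $Q_\alpha>0$ with*
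$$
\pi_M(\alpha)\le Q_\alpha\pi_m(\alpha),\qquad \pi_M(j)\ge Q_\alpha\pi_m(j)\quad(j>\alpha), \tag{8}
$$
*and that $Q_{\alpha+1}\ge\frac mMQ_\alpha$ for $\alpha<\beta-1$. Then $\beta$ also maximizes $R_M$ on $\{1,\dots,\beta\}$.*

*Proof.* Let
$$
\Gamma_\alpha=\binom{\alpha M}\alpha\Big/\binom{\alpha m}\alpha=\prod_{l=0}^{\alpha-1}\Big(1+\frac1{m-l/\alpha}\Big),\qquad c_\alpha=\Gamma_\alpha Q_\alpha .
$$
The factor $l=0$ of $\Gamma_{\alpha+1}$ is $M/m$, and its factor $l+1$ is at least the factor $l$ of $\Gamma_\alpha$. So $c_\alpha$ is nondecreasing. By (2), (7) and (8),
$$
R_M(\alpha+1)-R_M(\alpha)\ge c_\alpha\,[R_m(\alpha+1)-R_m(\alpha)].
$$
Summing by parts, as in [6], we get
$$
R_M(\beta)-R_M(\alpha)\ge c_\alpha[R_m(\beta)-R_m(\alpha)]+\sum_{\gamma=\alpha+1}^{\beta-1}(c_\gamma-c_{\gamma-1})[R_m(\beta)-R_m(\gamma)]\ge0. \qquad∎
$$

### B. Fixed-size Access

**Theorem 1.** *Consider fixed-size access with scaled exponential service, or with shifted exponential service and $\Delta\mu\ge3$. If $N\ge(m+1)r$, then $\alpha^*(m+1)\ge\alpha^*(m)$.*

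*Proof.* The feasible range is $\{1,\dots,r\}$ at both levels. For $\alpha<r$, put $n=N-(\alpha+1)M$ and $k=r-\alpha-1$, so that $n\ge kM$. The ratio $\pi_M(j)/\pi_m(j)=\binom n{r-j}/\binom{n+\alpha+1}{r-j}$ is nondecreasing for $\alpha\le j\le r$. Hence (8) holds with its value at $j=\alpha+1$,
$$
Q_\alpha=\prod_{t=1}^{\alpha+1}\Big(1-\frac k{n+t}\Big).
$$
For $k\ge1$ we have $Q_{\alpha+1}=\prod_{t=1}^{\alpha+2}\big(1-\frac{k-1}{n-M+t}\big)$. Since $n\ge kM$,
$$
\frac{k-1}{n-M+t}\le\frac k{n+t}\le\frac1M .
$$
Thus $Q_{\alpha+1}\ge(1-1/M)Q_\alpha$, and Claim 4 applies with $\beta=\alpha^*(m)$. ∎

For example, the fixed-size experiment behind the conjecture in [4] has $N=30$, $r=5$, $m\le6$ and $\Delta\mu=3$. Theorem 1 covers every step of it, in both service models.

### C. Probabilistic Access

**Claim 5.** *Under probabilistic access and scaled service, $R_M(\alpha)$ is nondecreasing in $\alpha$ whenever $q\ge1/M$.*

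*Proof.* By (2) and (7), $R_M(\alpha+1)-R_M(\alpha)$ has the sign of $\sum_j a_j(M)(q/p)^{j-\alpha}$, which is nondecreasing in $q$. The case $q=1$ follows by continuity. So we may take $q=1/M$. Then $R_M(1)=1$, and $R_M(2)\ge1$ because $g_2(\varphi)\ge\varphi-1$.

For $\alpha\ge2$, let $b_\alpha(i)=P(\mathrm{Bin}(\alpha M,1/M)=\alpha+i)$. It suffices to show, for $0\le i\le\alpha m$, that
$$
\rho_i:=\frac{b_{\alpha+1}(i)\,g_{\alpha+1}(\alpha+1+i)}{b_\alpha(i)\,g_\alpha(\alpha+i)}\ge1 .
$$

1) *The term $i=0$.* Write $n!=\sqrt{2\pi n}\,(n/e)^ne^{\vartheta_n}$. Then
$$
b_\alpha(0)=\sqrt{M/(2\pi\alpha m)}\;\exp(\vartheta_{\alpha M}-\vartheta_{\alpha m}-\vartheta_\alpha).
$$
The differences $d_n=\vartheta_n-\vartheta_{n+1}=\sum_{k\ge1}(2k+1)^{-1}(2n+1)^{-2k}$ decrease in $n$. Replacing $\alpha$ by $\alpha+1$ changes the exponent by
$$
(d_\alpha-d_{\alpha M+m})+\sum_{l=0}^{m-1}(d_{\alpha m+l}-d_{\alpha M+l})\ge0 .
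$$
So $b_{\alpha+1}(0)/b_\alpha(0)\ge\sqrt{\alpha/(\alpha+1)}$, and $\rho_0\ge\sqrt{1+1/\alpha}\,H_\alpha/H_{\alpha+1}$. This is at least $1$, because $H_{\alpha+1}/H_\alpha$ equals $11/9$ for $\alpha=2$, equals $25/22$ for $\alpha=3$, and is below $1+1/(2\alpha+2)$ for $\alpha\ge4$.

2) *The terms $i\ge1$.* Put $t=\alpha+i+1$. The bound $\sum_{l=i+1}^t1/l\ge(\alpha+1)/(t-\alpha/2)$ gives $g_{\alpha+1}(t)/g_\alpha(t-1)\ge1+1/(2t)$. Also $b_\alpha(i+1)/b_\alpha(i)=(\alpha m-i)/(mt)$. Therefore
$$
\rho_i\ge u_i:=\sqrt{\frac\alpha{\alpha+1}}\Big(1+\frac1\alpha\Big)^i\,\frac{\alpha+1}t\Big(1+\frac1{2t}\Big).
$$
Finally, using $\alpha\le t-2$,
$$
u_1^2=1+\frac{\alpha^3+11\alpha^2+31\alpha+25}{4\alpha(\alpha+2)^4}>1,\qquad
\frac{u_{i+1}}{u_i}\ge\frac{(t-1)t^2(2t+3)}{(t-2)(t+1)^2(2t+1)}>1. \qquad∎
$$

**Theorem 2.** *Under probabilistic access and scaled exponential service, for every $p<1$,*
$$
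\alpha^*(m+1)\ge\alpha^*(m)\quad\Longleftrightarrow\quad(m+1)\,\alpha^*(m)\le N .
$$
*The same holds under shifted exponential service if $\Delta\mu\ge3$ and $(m+1)(1-p)\le1$.*

*Proof.* Necessity is feasibility at level $M$. Assume (1).

1) If $q\le1/M$, then (8) holds with equality for $Q_\alpha=p^{\alpha+1}$, and $p\ge m/M$. Claim 4 applies with $\beta=\alpha^*(m)$.

2) If $q>1/M$ and service is scaled, Claim 5 gives $\alpha^*(M)=\lfloor N/M\rfloor\ge\alpha^*(m)$. ∎

The proofs of both theorems also apply when the two levels are optimized over any common feasible range $\{1,\dots,A\}$, as in the figures of [4].

## IV. OPTIMAL STORAGE ALLOCATION ANALYSIS

We next show how far the optimum can fall outside these hypotheses. The examples use large parameters, and their purpose is to mark the limits of the theorems.

### A. Fixed-size Access

With one node fewer than Theorem 1 requires, raising $m$ removes only $\alpha=r$ from the feasible range. The optimum nevertheless moves much further.

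**Theorem 3.** *There are constants $c>0$ and $K\ge3$ with the following property. Consider fixed-size access with $N=(m+1)r-1$, under scaled service or under shifted service with $\Delta\mu=Kr$. For every sufficiently large $r$, and every $m$ sufficiently large in terms of $r$,*
$$
\alpha^*(m)=r,\qquad \alpha^*(m+1)\le r-\frac{cr}{\ln r}.
$$

*Proof.* The feasible ranges are $\alpha\le r$ and $\alpha\le r-1$. As $m\to\infty$, both $R_m(\alpha)$ and $R_M(\alpha)$ tend to $V(\alpha)=\mathbb E\,g_\alpha(\varphi)$, where $\varphi\sim\mathrm{Bin}(r,\alpha/r)$. Let $\hat\alpha$ be any maximizer of $V$ on $\{1,\dots,r-1\}$. It suffices to show that $V(\hat\alpha)<V(r)$ and $r-\hat\alpha\ge cr/\ln r$.

1) *An estimate for $V$.* For $2\le\alpha<r$, put
$$
\tau=1-\alpha/r,\qquad \sigma^2=\alpha\tau\ge\tfrac12,\qquad \Lambda=\ln(\alpha/\sigma),\qquad S=\varphi-\alpha+1 .
$$
On $S\ge1$, let $\xi=h(S)-\Lambda$. Since $h(S)=\ln(1+\alpha/S)+O(1)$, we have $|\xi|\le|\ln(S/\sigma)|+O(1)$. Also $1/h(S)\le1+S/\sigma$.

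Binomial point probabilities are $O(1/\sigma)$, and $\mathbb ES^2=\sigma^2+1$. Using these facts for $S\le\sigma$ and $S>\sigma$, respectively, gives $\mathbb E[(1+\xi^2)(1+S/\sigma);S\ge1]=O(1)$. For $b\ge0$,
$$
\frac1{b+h(S)}=\frac1{b+\Lambda}-\frac\xi{(b+\Lambda)^2}+\frac{\xi^2}{(b+\Lambda)^2(b+h(S))}.
$$
Therefore, with an absolute implied constant,
$$
\mathbb E\Big[\frac1{b+h(S)};S\ge1\Big]=\frac{P(\varphi\ge\alpha)}{b+\Lambda}+O(\Lambda^{-2}). \tag{9}
$$
The Berry–Esseen theorem gives $P(\varphi\ge\alpha)=\frac12+O(1/\sigma)$. Moreover, $\mathbb E(\varphi-\alpha)^4\le5\sigma^4$, so $\mathbb E(\alpha-\varphi)_+\ge\sigma/(2\sqrt5)$ by Hölder's inequality. Cauchy–Schwarz then gives $P(\varphi\ge\alpha)\le19/20$.

Let $\lambda=\ln r$. Set $U=\lambda V/r$ for scaled service and $U=\lambda V$ for shifted service. If $\alpha\le r/\lambda^2$, then $U\le1/\lambda$, because $g_\alpha(\varphi)$ is at most $\varphi$ or $\alpha/D$, respectively. If $1\le r-\alpha\le\lambda^4$, then $\Lambda\sim\lambda$ and $U\le19/20+o(1)$. For the remaining $\alpha<r$, put $w=\ln\frac{1-\tau}\tau\ge-2\ln\lambda$. Then $2\Lambda=\lambda+w$, and (9) gives
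$$
U=\frac{(1-\tau)\lambda}{\lambda+w}+O(1/\lambda)\ \ \text{(scaled)},\qquad
U=\frac\lambda{\lambda+w+2K/(1-\tau)}+O(1/\lambda)\ \ \text{(shifted)}. \tag{10}
$$

2) *Scaled service.* The choice $\tau=1/\lambda+O(1/r)$ gives $1/U=1+(\ln\lambda+O(1))/\lambda$. So $\hat\alpha$ lies in the range of (10), and its $\tau$ tends to $0$. With $t=\lambda\tau$,
$$
\frac1{U(\hat\alpha)}\ge1+\frac{\ln\lambda+t-\ln t-O(1)}\lambda .
$$
Optimality forces $t-\ln t=O(1)$, so $r-\hat\alpha=\Theta(r/\ln r)$. Since $1/U(r)=H_r/\lambda=1+O(1/\lambda)$, we also have $U(\hat\alpha)<U(r)$.

3) *Shifted service.* The choice $\tau=\frac12+O(1/r)$ gives $1/U=1+(4K+O(1))/\lambda$. So $\hat\alpha$ again lies in the range of (10). As $\ln(1-\tau)+2K/(1-\tau)\ge2K$,
$$
\frac1{U(\hat\alpha)}\ge1+\frac{2K+\ln(1/\tau)-O(1)}\lambda,\qquad \frac1{U(r)}=1+\frac{K+O(1)}\lambda .
$$
Once $r$ is large in terms of $K$, the implied constants are absolute. A large fixed $K$ thus gives $U(\hat\alpha)<U(r)$. Optimality gives $\ln(1/\tau)\le2K+O(1)$, so here the fall is linear in $r$. ∎

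### B. Probabilistic Access

Under shifted service, the optimum can fall without any shortage of nodes.

**Theorem 4.** *Consider shifted exponential service and probabilistic access with $p=0.99$. There is a constant $C$ such that, for every $K$, some $\Delta\mu\in(0.446,0.447)$ gives*
$$
\alpha^*(143)\le C\qquad\text{and}\qquad K\le\alpha^*(142)\le N/143
$$
*for all sufficiently large $N$. The same holds under fixed-size access with $N=100r$.*

*Proof.* For $m\in\{142,143\}$, put
$$
x=mq,\qquad \varepsilon=x-1,\qquad L=\ln(x/\varepsilon),\qquad u=1/\alpha,\qquad v=\varphi/\alpha-x .
$$
Then $\mathbb Ev=0$, $\mathbb Ev^2=xpu$ and $\mathbb Ev^3=xp(1-2q)u^2$. For $\varphi\ge\alpha$, the conditional rate is
$$
f(v)=\Big(Du+u\sum_{l=0}^{\alpha-1}\frac1{x+v-lu}\Big)^{-1}.
$$
Let $S_k=u\sum_{l<\alpha}(x-lu)^{-k}$, $T=Du+S_1$ and $W=TS_3-S_2^2$. Then $f(0)=1/T$, $f'(0)=S_2/T^2$ and $f''(0)=-2W/T^3$. With $e_k=\varepsilon^{-k}-x^{-k}$, the Euler–Maclaurin formula gives, for some $\theta_k\in[0,1]$,
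$$
S_k=\int_\varepsilon^x\frac{dt}{t^k}-\frac{e_k}2u+\frac{ke_{k+1}}{12}u^2-\theta_k\frac{k(k+1)(k+2)e_{k+3}}{720}u^4. \tag{11}
$$

1) *Large $\alpha$.* On $|v|\le\varepsilon/2$, the derivative $f'''$ is uniformly bounded. The complementary event has probability exponentially small in $\alpha$, and $g_\alpha(\varphi)\le m$. Taylor's formula gives, uniformly for $D\in[0.446,0.447]$,
$$
R_m(\alpha)=\frac1L+\frac{\Phi_m-D}{L^2}\,u+O(u^{3/2}),\qquad
\Phi_m=\frac1{2x\varepsilon}-\frac{p\,(2x-1-2/L)}{2x\varepsilon^2}. \tag{12}
$$
Here $\Phi_{142}=0.44673\ldots$ and $\Phi_{143}=0.44692\ldots$

2) *For $m=142$ and $D=\Phi_{142}$, every $\alpha$ satisfies $R_m(\alpha)<1/L=0.8209\ldots$* For $\alpha\le12$, evaluating the finite binomial sums gives the following values, each accurate to $0.001$.

| $\alpha$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9–12 |
|---|---|---|---|---|---|---|---|---|---|
| $R_{142}(\alpha)$ | .726 | .801 | .813 | .814 | .812 | .810 | .809 | .808 | .807 |

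Now let $\alpha\ge13$, so that $u\le0.08$. Put $a=e_1/2-D=0.39162\ldots$ and $W_0=Le_2/2-e_1^2=0.33935\ldots$ The choice of $D$ means exactly that $La=xpW_0$. With rounded coefficients, (11) reads
$$
\begin{aligned}
T&=L-au+0.43108u^2-0.266\,\theta_1u^4,\\
S_2&=1.67673-2.58650u+2.19137u^2-2.545\,\theta_2u^4,\\
S_3&=2.58650-6.57411u+7.97272u^2-15.17\,\theta_3u^4 .
\end{aligned}
$$
Thus $W=W_0-0.3475u-0.637u^2+5.38u^3$, up to rounding and a term of size at most $21u^4$. It follows that
$$
\begin{gathered}
1.186\le T\le L-0.357u,\qquad (L-T)/u\le a-0.42u,\\
S_2\le1.677-2.4u,\qquad W_0-0.4u\le W\le0.34 .
\end{gathered} \tag{13}
$$

We bound $f$ by a cubic. The function $1/f$ decreases between its poles and has $\alpha$ simple real zeros, all below $-(\varepsilon+u)$. So $f(v)=\alpha/D-\sum_lc_l/(v+d_l)$, with $c_l>0$ and $d_l>\varepsilon+u$. Whenever $1+kv>0$,
$$
\frac{v^2}{1+kv}-\Big[v^2-\frac{u^2}4-kv\Big(v-\frac u2\Big)^2\Big]=\frac{\big(kv^2-\frac u2(1+kv)\big)^2}{1+kv}\ge0 .
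$$
Apply this with $k=1/d_l$ to each pole, using $\frac1{v+d}=\frac1d-\frac v{d^2}+\frac{v^2}{d^3(1+v/d)}$. For $v\ge-\varepsilon$ we get
$$
f(v)\le Z(v):=\frac1T+\frac{S_2}{T^2}v-\frac W{T^3}\Big[v^2-\frac{u^2}4-\bar k\,v\Big(v-\frac u2\Big)^2\Big],
$$
where $\bar k\in(0,1/(\varepsilon+u))$ is a weighted average of the $1/d_l$.

We next show that $Z$ has nonnegative mean on the failure event. Let $\mathbb E'$ denote expectation given $\varphi<\alpha$, and put $B=-\mathbb E'v$. Summation by parts for the binomial law gives, for any function $\chi$,
$$
\mathbb E'[v\chi(v)]=\mathbb E'\big[uq(\alpha m-\varphi)\,(\chi(v+u)-\chi(v))\big]-B\chi(-\varepsilon).
$$
Here $0\le uq(\alpha m-\varphi)\le x$. Taking $\chi=v$ and $\chi=(v-u/2)^2$ yields
$$
B^2\le\mathbb E'v^2\le xu+\varepsilon B,\qquad
-\mathbb E'[v(v-u/2)^2]\le B\,[2xu+(\varepsilon+u/2)^2].
$$
Since $(0.45+2u)(0.03+2u)>1.42u$, the first inequality gives $B\le0.45+2u\le0.61$. Hence $S_2B\le0.906$, and the square bracket in $Z$ has conditional mean at most $0.906$. By (13),
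$$
T^2\,\mathbb E'Z\ge1.186-0.906-\frac{0.34}{1.186}\cdot0.906>0 .
$$
As $\mathbb E[v(v-u/2)^2]=-2qxpu^2\le0$, we conclude that
$$
R_m(\alpha)\le\mathbb EZ\le\frac1T-\frac{Wu}{T^3}\Big(xp-\frac u4\Big).
$$
The right side is below $1/L$, because (13) gives
$$
\frac{T^2(L-T)}{Lu}\le(L-0.7u)(a-0.42u)\le La-0.76u<xpW_0-0.65u\le W\Big(xp-\frac u4\Big).
$$

3) *The optima.* Take $0.446<D<\Phi_{142}$. By (12), each of $R_{142}$ and $R_{143}$ tends to its limit from above. So each has a finite nonempty set of maximizers on $\mathbb N$, and these are all feasible at both levels when $N$ is large.

Since $\Phi_{143}-D>10^{-4}$, (12) bounds the maximizers of $R_{143}$ by a constant $C$ independent of $D$. By part 2 and continuity, we can take $D$ so close to $\Phi_{142}$ that $R_{142}(\alpha)<1/L$ for all $\alpha\le K$. Every maximizer of $R_{142}$ then exceeds $K$.

Under fixed-size access with $N=100r\to\infty$, the rate at each fixed $\alpha$ tends to its binomial value. Moreover, $\varphi/\alpha$ has mean $x$ and variance at most $x/\alpha$. So the rate tends to $1/L$ as $\alpha\to\infty$, uniformly in $N$. For large $N$, the fixed-size maximizers therefore lie among the binomial ones. ∎
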